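# Learning a Rapidly Synchronizing DFA from Uniform Strings and Smoothed Labels in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic problem in computational learning theory is to learn a deterministic finite automaton (DFA) from uniform strings when only the end of each computation is observed. Positive results are known for random transition graphs. In this paper the graph and the accepting set are chosen by an adversary, and only the label noise is smoothed: each state flips its accept/reject bit at its own unknown rate, drawn at random from an interval that may be polynomially short. We prove that if a random string of polynomial length is likely to synchronize the DFA, then it can be learned in quasi-polynomial time by statistical queries on uniform strings of one sufficiently large polynomial length. Its recurrent part is recovered exactly if every recurrent state has inverse polynomial stationary probability. With equal noise rates, this recovery problem has exponential statistical query complexity. More generally, given uniform strings of every length up to k, the acceptance function at length k of every probabilistic automaton with smoothed acceptance probabilities can be learned in quasi-polynomial time. No state information, rank assumption or spectral parameter is needed.

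**Keywords:** Deterministic finite automaton · Probabilistic automaton · Smoothed analysis · Statistical queries · Synchronization

## 1 Introduction

The difficulty of learning a finite automaton depends on what the learner is shown. DFAs are efficiently learnable with membership queries [1], and cryptographically hard to learn from random examples alone [13]. This gap has motivated a long study of automata that are partly random.

Trakhtenbrot and Barzdin [19] proposed two such models. In the first, the transition graph is random. Angluin and Chen [2] showed how to recover a random graph from uniform strings labeled with their final states. Their guarantee assumes that a matrix of statistics of short suffixes has full rank, and it depends on the pseudoinverse of this matrix. They asked whether this parameter can be eliminated, whether accept/reject bits can replace the states, and whether probabilistic automata can be handled. Cheng [7] recently gave a polynomial time learner for random graphs over a binary alphabet that uses only accept/reject bits.

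In the second model the graph is arbitrary and the labels are random. Freund et al. [9] learn such automata by observing a label at every step of a walk. As noted in [2], their learner depends on these intermediate observations. Suppose instead that each long string yields a single bit. Then there is no known state from which to begin exploring, and suffixes of logarithmic length may reveal almost nothing about the graph (Section 4.3).

We solve this problem for a real-valued form of the second model, in the spirit of smoothed analysis [18]. The transitions are fixed by an adversary. Each state then receives an acceptance probability with density at most $1/\rho$. Our results are as follows.

- Every probabilistic automaton smoothed in this way is learnable in quasi-polynomial time from uniform strings of all lengths up to the target length (Theorem 1).
- For a rapidly synchronizing DFA with smoothed noise rates, strings of one sufficiently large length suffice. We predict the noiseless label, and we recover the recurrent part exactly if none of its states is too rare (Theorem 2).
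- If all states have the same noise rate, including zero, recovery is exponentially hard for statistical queries (Theorem 3).

Related algorithms for hidden Markov models assume rank or observability conditions [10,11], restrict the transitions while randomizing the outputs [17], perturb the transitions as well [4], or use conditional queries [14]. To our knowledge, no subexponential algorithm was known in the setting of Theorem 1 or Theorem 2.

Our algorithm merges and prunes spaces of functions along a binary tree, as Arad et al. [3] do for one-dimensional quantum systems. The pruning rests on a quantitative form of a lemma of Flanders [8]. The main obstacle is that all steps share the same random labels, so the input to one step depends on the randomness that this step needs. We overcome it by constructing reference functions that are independent of the labels, and proving that the learner tracks them with very high accuracy. For this we adapt an error reduction technique developed for derandomizing branching programs [5,6].

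The running time is not polynomial, and labels that are fair coin flips are not covered. For random graphs our result does not improve on [7].

## 2 Preliminaries

Let $Q$ be a set of $n$ states and $\Sigma$ an alphabet of size $s\ge2$. A *probabilistic automaton* consists of an initial distribution $\pi$, written as a row, stochastic $n\times n$ matrices $M_\sigma$ for $\sigma\in\Sigma$, and a column $F\in[0,1]^n$ of acceptance probabilities. For $x\in\Sigma^j$ put
$$M_x=M_{x_1}\cdots M_{x_j},\qquad f_j(x)=\pi M_xF .$$
An *example of length $j$* is a pair $(x,b)$, where $x$ is uniform in $\Sigma^j$ and the bit $b$ equals 1 with probability $f_j(x)$.

A random vector is *$\rho$-smooth* if its coordinates are independent and have densities at most $1/\rho$. The vector $F$ is drawn once, after $\pi$ and the transitions are fixed, and is hidden from the learner. The parameters $\rho,\varepsilon,\delta$ lie in $(0,1]$, and $\log$ has base 2.

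In a DFA, $\pi$ and all $M_\sigma$ have entries in $\{0,1\}$, and each state accepts or rejects. A DFA has *$\rho$-smooth noise* if the label of an example ending in $q$ is flipped with probability $\nu(q)$, where $\nu\in[0,1/3]^n$ is $\rho$-smooth. For instance, the rates may be uniform in $[0,\rho]$ with $\rho=n^{-10}$. Then $F(q)$ is $1-\nu(q)$ or $\nu(q)$, so $F$ is $\rho$-smooth.

A *reset word* sends all states of a DFA to one state. The DFA has *synchronization time* at most $T\ge1$ if at least half of the strings in $\Sigma^T$ are reset words. Any string containing a reset word is one, so
$$\Pr_{x\in\Sigma^t}[x\text{ is not a reset word}]\le2^{-\lfloor t/T\rfloor}.\tag{1}$$
Such a DFA has one closed strongly connected component, its *recurrent part*. This is the support of the unique stationary distribution $\phi$. By coupling, the right side of (1) also bounds the total variation distance from $\phi$ after $t$ uniform symbols.

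A *statistical query* [12] at length $j$ is a function $\chi(x,b)\in[-1,1]$. The oracle returns any number within the tolerance $\tau$ of $\mathbb E\chi$. Such queries can be answered by averaging fresh examples, so our upper bounds also hold for learning from examples. Running time counts real arithmetic operations, including those that evaluate the queries. A singular value decomposition is charged polynomial cost.

For an interval $I$ of positions, let $\mathcal H_I$ be the space of real functions on $\Sigma^I$ with inner product $\mathbb E[gh]$, and let $\mathcal H_\emptyset=\mathbb R$. For adjacent intervals we have $\mathcal H_{J\cup J'}=\mathcal H_J\otimes\mathcal H_{J'}$. Given a subspace $\mathcal V\subseteq\mathcal H_J$, we write $\Pi_{\mathcal V}$ and $\Pi_{\mathcal V}^\perp$ for the orthogonal projections onto $\mathcal V$ and its complement. They act on functions of longer strings with the positions outside $J$ held fixed, and on matrix-valued functions entry by entry.

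We regard a matrix function $X:\Sigma^I\to\mathbb R^{a\times b}$ as a linear map from $\mathbb R^b$ to $\mathbb R^a\otimes\mathcal H_I$, with norm
$$\|X\|^2=\max_{\|c\|_2\le1}\mathbb E_v\|X(v)c\|_2^2 .$$
This is the spectral norm for a constant matrix and the $L^2$ norm for a single column. Orthogonal projections do not increase it. We call $X$ an *isometry* if $\mathbb E[X^\top X]$ is the identity. Matrices with no rows or no columns are allowed.

For matrix functions on adjacent intervals, put $(XY)(vw)=X(v)Y(w)$. Since $v$ and $w$ are independent, $\|XY\|\le\|X\|\|Y\|$, and a product of isometries is an isometry. Finally, $M_I$ denotes the function $v\mapsto M_v$ on $\Sigma^I$. Its values are stochastic matrices, so $\|M_I\|\le\sqrt n$.

## 3 Random Walks on a Smoothed Automaton

The distribution $\pi M_x$ of the walk consists of $n$ functions of $x$. The labels expose only one linear combination of them. Our main theorem says that one random combination is enough.

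**Theorem 1.** *Let $k\ge2$ and $N=ns/(\rho\varepsilon\delta)$. There is an algorithm that makes statistical queries at lengths at most $k$, with running time and inverse tolerance $N^{O(\log^3k)}$, and has the following property. For every $\pi$ and all stochastic matrices $M_\sigma$, with probability at least $1-\delta$ over a $\rho$-smooth $F$, it outputs a function $\hat f$ with $\|\hat f-f_k\|\le\varepsilon$. This function can be evaluated within the same time bound.*

The proof has three ingredients: pruning, error reduction, and a description of the walk that is independent of $F$. We develop them here and combine them in Section 4.1.

Flanders [8] showed that if $\Phi$ has maximum rank in a linear space of real matrices, then every member of the space maps the kernel of $\Phi$ into the image of $\Phi$. We need a version whose error is linear in the accuracy $\lambda$, and which does not involve the smallest singular value.

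**Lemma 1.** *Fix $\lambda>0$ and real matrices $G_1,\dots,G_n$ of the same size, each of rank at most $n$. Let $F$ be $\rho$-smooth and $\Phi=\sum_qF(q)G_q$. With probability at least $1-\delta'$, all orthogonal projections $P,P'$ with $\|P\Phi\|\le\lambda$ and $\|\Phi P'\|\le\lambda$ satisfy*
$$\|PG_qP'\|\le\frac{128n^4}{\rho\delta'}\,\lambda\qquad\text{for every }q.$$

*Proof.* Put $r=2n$ and $\gamma=\rho\delta'/(4n^2)$. Fix $q$, and define
$$S=\begin{pmatrix}0&\Phi\\ \Phi^\top&0\end{pmatrix},\qquad G=\begin{pmatrix}0&G_q\\ G_q^\top&0\end{pmatrix},\qquad R(z)=(S+zG-\mathrm i\lambda)^{-1}.$$
For real $z$ the matrix $S+zG$ is symmetric, so $R(z)$ exists and $\|R(z)\|\le1/\lambda$. Since $G$ has rank at most $r$, the determinant $p(z)$ of $S+zG-\mathrm i\lambda$ and all its cofactors have degree at most $r$ in $z$.

Condition on all coordinates of $F$ except $F(q)$. Then $p(z)=p_0(F(q)+z)$ for a fixed nonzero polynomial $p_0$. Hence, except with probability $2r\gamma/\rho=\delta'/n$, every complex root of $p$ has modulus at least $\gamma$. In that case, factoring $p$ gives
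$$|p'(0)|\le\frac r\gamma|p(0)|,\qquad |p(z)|\le e\,|p(0)|\quad\text{for }|z|\le\gamma/r .$$

For any complex unit vectors $u,w$, write $\psi(z)=\lambda u^*R(z)w=p_1(z)/p(z)$ with $\deg p_1\le r$. We have $|\psi|\le1$ on the real line, so $|p_1|\le e|p(0)|$ on $[-\gamma/r,\gamma/r]$. By Bernstein's inequality, a polynomial of degree at most $r$ bounded by $B$ on $[-c,c]$ has derivative of modulus at most $rB/c$ at 0. Therefore
$$|\psi'(0)|\le\frac{|p_1'(0)|}{|p(0)|}+|\psi(0)|\frac{|p'(0)|}{|p(0)|}\le\frac{er^2+r}{\gamma}\le\frac{4r^2}{\gamma}.$$
As $R'(0)=-R(0)GR(0)$, this proves $\|R(0)GR(0)\|\le4r^2/(\gamma\lambda)$.

Now let $\tilde P=P\oplus P'$. Then $\|\tilde PS\|\le\lambda$, so both $\tilde P(S-\mathrm i\lambda)$ and $(S-\mathrm i\lambda)\tilde P$ have norm at most $\sqrt2\,\lambda$. It follows that
$$\|PG_qP'\|=\|\tilde P(S-\mathrm i\lambda)\,R(0)GR(0)\,(S-\mathrm i\lambda)\tilde P\|\le\frac{8r^2\lambda}{\gamma}=\frac{128n^4}{\rho\delta'}\lambda .$$
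A union bound over $q$ finishes the proof. ∎

The projections in Lemma 1 may depend on $F$, but the matrices $G_q$ may not. Moreover, each use of the lemma multiplies the error by a polynomial, so using it once per symbol would give an exponential bound. The next lemma lets us reduce the error again.

Put $H=\lceil\log k\rceil$ and $m=4H+1$. A *filtration* on $I$ is a chain of subspaces $\mathcal A^0\subseteq\dots\subseteq\mathcal A^m$ of $\mathcal H_I$. It *approximates $L$ at rate $\alpha$* if
$$\|\Pi^\perp_{\mathcal A^r}L\|\le\alpha^{r+1}\qquad(0\le r\le m).$$
The product of filtrations on adjacent intervals is defined by
$$(\mathcal A*\mathcal B)^r=\sum_{a+b=r}\mathcal A^a\otimes\mathcal B^b .$$
The following is a subspace version of the product rule in [5,6].

**Lemma 2.** *If $\mathcal A$ and $\mathcal B$ approximate isometries $L$ and $L'$ at rates $\alpha$ and $\beta$, then $\mathcal A*\mathcal B$ approximates $LL'$ at rate $\alpha+\beta$.*

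*Proof.* Let $\Delta_a=\Pi_{\mathcal A^a}-\Pi_{\mathcal A^{a-1}}$, with $\mathcal A^{-1}=0$. Then $\|\Delta_aL\|\le\alpha^a$. The projection onto $(\mathcal A*\mathcal B)^r$ is $\sum_{a\le r}\Delta_a\otimes\Pi_{\mathcal B^{r-a}}$. Thus
$$\Pi^\perp_{(\mathcal A*\mathcal B)^r}(LL')=\sum_{a=0}^r(\Delta_aL)(\Pi^\perp_{\mathcal B^{r-a}}L')+(\Pi^\perp_{\mathcal A^r}L)L'.$$
Its norm is at most $\sum_{a=0}^{r+1}\alpha^a\beta^{r+1-a}\le(\alpha+\beta)^{r+1}$. ∎

To apply Lemma 2 we describe the walk by isometries. The construction resembles the tensor train decomposition [16], but its truncation thresholds depend on depth in a tree. It is used only in the analysis.

Form a binary tree with root $\{1,\dots,k\}$ by splitting each interval $I$ of size at least 2 into a left half $J$ and a right half $J'$, as evenly as possible. The root has depth 0, and all depths are at most $H$. Set
$$K=\frac{128n^4k}{\rho\delta},\qquad \Lambda=\frac{9n^2Kk}{\varepsilon},\qquad \theta_d=\Lambda^{-2d-1}.$$

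A node $I$ preceded by $i$ positions receives an isometry $B_I$ on $\Sigma^i$ with one row. At the root, $B_I=1$. Define
$$X_I=\mathbb E_{x\in\Sigma^i}\big[B_I(x)^\top\pi M_x\big]\,M_I .$$
A node at depth $d$ produces an isometry $L_I$ on $\Sigma^I$ as follows.

1. If $I$ is a leaf, let the columns of $\tilde L$ be an orthonormal basis for the range of the linear map $X_I$.
2. Otherwise, set $B_J=B_I$ and construct $L_J$. Then set $B_{J'}=B_IL_J$ and construct $L_{J'}$. Put $\tilde L=L_JL_{J'}$.
3. In either case, put $\tilde Y=\mathbb E[\tilde L^\top X_I]$. Let the columns of $V$ be the left singular vectors of $\tilde Y$ with singular values above $\theta_d$. Put $L_I=\tilde LV$ and $Y_I=\mathbb E[L_I^\top X_I]=V^\top\tilde Y$.

None of these objects depends on $F$.

**Lemma 3.** *Every node $I$ at depth $d$ satisfies $\|X_I-L_IY_I\|\le2\theta_d$. If $I$ is internal, then*
$$\|X_I-L_JX_{J'}\|\le2\sqrt n\,\theta_{d+1},\tag{2}$$
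*and every subspace $\mathcal V\subseteq\mathcal H_I$ satisfies*
$$\|\Pi_{\mathcal V}^\perp L_I\|\le\frac{\|\Pi_{\mathcal V}^\perp X_I\|+4\sqrt n\,\theta_{d+1}}{\theta_d}.\tag{3}$$

*Proof.* We use induction from the leaves. The choice of $V$ gives $\|\tilde L\tilde Y-L_IY_I\|\le\theta_d$. At a leaf $X_I=\tilde L\tilde Y$, which settles that case.

At an internal node, independence of disjoint positions gives
$$X_I=X_JM_{J'},\qquad X_{J'}=Y_JM_{J'},\qquad\tilde Y=Y_{J'} .$$
Hence $X_I-L_JX_{J'}=(X_J-L_JY_J)M_{J'}$, which proves (2). Adding $L_J(X_{J'}-L_{J'}Y_{J'})$, we obtain
$$\|X_I-\tilde L\tilde Y\|\le4\sqrt n\,\theta_{d+1}\le\theta_d .$$
This proves the first assertion. By the singular value decomposition, $V=\tilde YC$ for a matrix $C$ with $\|C\|\le1/\theta_d$. Then $L_I=X_IC+(\tilde L\tilde Y-X_I)C$, and (3) follows. ∎

## 4 Reconstructing a DFA

We first present the algorithm of Theorem 1. We then apply it to strings of a single length, and show that the smoothing cannot be dropped.

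### 4.1 The Learning Algorithm

The oracle is used only to estimate projections of $f_j$. Let $\|h\|=1$, and let $\bar h$ be $h$ clipped to $[-\tau^{-1/2},\tau^{-1/2}]$. Then $\mathbb E|h-\bar h|\le\sqrt\tau$. So the query $\chi(x,b)=\sqrt\tau\,b\,\bar h(x)$, with tolerance $\tau$, determines $\mathbb E[hf_j]$ to within $2\sqrt\tau$. Applying this to an orthonormal basis of a subspace $\mathcal V$ gives an estimate of $\Pi_{\mathcal V}f_j$ with error at most
$$2\sqrt{\tau\dim\mathcal V}.\tag{4}$$

The procedure Learn$(I,\mathcal P)$ receives a node $I$ and a filtration $\mathcal P$ on the positions before $I$. It returns a filtration $\mathcal D_I$ on $I$.

1. If $I$ is a leaf, return the filtration whose terms all equal $\mathcal H_I$.
2. Compute $\mathcal D_J=\text{Learn}(J,\mathcal P)$, and then $\mathcal D_{J'}=\text{Learn}(J',\mathcal P*\mathcal D_J)$. Put $\mathcal E=\mathcal D_J^0\otimes\mathcal D_{J'}^0$.
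3. Let $j$ be the last position of $I$, and let $g$ be the projection of $f_j$ onto $\mathcal P^m\otimes\mathcal E$. Use the oracle to find $\hat g$ in this space with $\|\hat g-g\|\le\theta_H$.
4. By singular value decomposition, find a subspace $\mathcal U\subseteq\mathcal D_J^0$ of dimension at most $n^2$ that minimizes $\|\Pi_{\mathcal U}^\perp\hat g\|$. Likewise find $\mathcal W\subseteq\mathcal D_{J'}^0$ of dimension at most $n$ that minimizes $\|\Pi_{\mathcal W}^\perp\hat g\|$.
5. Return
$$\mathcal D_I^0=\mathcal U\otimes\mathcal D_{J'}^0+\mathcal D_J^0\otimes\mathcal W,\qquad\mathcal D_I^r=(\mathcal D_J*\mathcal D_{J'})^r\quad(1\le r\le m).$$

The returned spaces are nested because $\mathcal D_I^0\subseteq\mathcal E$. The algorithm calls Learn at the root, with all terms of $\mathcal P$ equal to $\mathbb R$. It outputs an estimate $\hat f$, with error at most $\theta_H$, of the projection of $f_k$ onto $\mathcal D^0_{\rm root}$.

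We now specify the event on which the algorithm succeeds. Let $I$ be an internal node at depth $d$. Arrange column $q$ of $X_I$ as a matrix
$$G_q\big((a,v),w\big)=s^{-|I|/2}\,X_I(vw)_{a,q}\qquad(v\in\Sigma^J,\ w\in\Sigma^{J'}).$$
The scaling makes $L^2$ norms equal to Frobenius norms. Since $X_I=X_JM_{J'}$, each $G_q$ has rank at most $n$. These matrices do not depend on $F$, and $\sum_qF(q)G_q$ represents the function $X_IF$.

Call $F$ *generic* if the conclusion of Lemma 1, with $\lambda=7n\theta_{d+1}$ and $\delta'=\delta/k$, holds at every internal node. There are $k-1$ such nodes, so $F$ is generic with probability at least $1-\delta$.

**Lemma 4.** *Let $F$ be generic, and let $I$ be a node at depth $d$ preceded by $i$ positions. Suppose that $\mathcal P$ approximates $B_I$ at rate $i/\Lambda$. Then, for any valid answers of the oracle, the output of* Learn$(I,\mathcal P)$ *has the following properties.*

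*(a) $\|\Pi^\perp_{\mathcal D_I^0}X_I\|\le\theta_d$.*

*(b) $\mathcal D_I$ approximates $L_I$ at rate $|I|/\Lambda$.*

*Proof.* Both claims are trivial at a leaf. Let $I$ be internal, and write $\theta=\theta_{d+1}\ge\theta_H$. By induction the claims hold for $J$. By Lemma 2, $\mathcal P*\mathcal D_J$ approximates $B_{J'}=B_IL_J$ at rate $(i+|J|)/\Lambda$, so they also hold for $J'$.

*The product space.* Claim (a) for $J$ and the identity $X_I=X_JM_{J'}$ give $\|\Pi^\perp_{\mathcal D_J^0}X_I\|\le\sqrt n\,\theta$. Claim (a) for $J'$ and (2) give $\|\Pi^\perp_{\mathcal D_{J'}^0}X_I\|\le(2\sqrt n+1)\theta$. Therefore
$$\|\Pi^\perp_{\mathcal E}X_I\|\le4\sqrt n\,\theta.\tag{5}$$

*Access through the prefix.* Since $\Lambda\ge k^2$ and $m+1=4H+2$,
$$\|\Pi^\perp_{\mathcal P^m}B_I\|\le(k/\Lambda)^{m+1}\le\Lambda^{-2H-1}\le\theta.\tag{6}$$
For a function $h$ on $\Sigma^j$, define the vector function $\Gamma h$ on $\Sigma^I$ by
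$$(\Gamma h)(y)=\mathbb E_{x\in\Sigma^i}\big[B_I(x)^\top h(xy)\big].$$
Thus $\Gamma$ applies the adjoint of $B_I$ to the prefix. It has norm at most 1 and commutes with projections that act on positions in $I$. By (6), $\Gamma\Pi^\perp_{\mathcal P^m}$ has norm at most $\theta$. Also $\Gamma f_j=X_IF$. Using (5), $\|F\|\le\sqrt n$ and $\|f_j\|\le1$, we get
$$\|X_IF-\Gamma g\|\le\|\Pi^\perp_{\mathcal E}X_IF\|+\|\Pi_{\mathcal E}\Gamma\Pi^\perp_{\mathcal P^m}f_j\|\le(4n+1)\theta.\tag{7}$$

*The pruning.* For $v\in\Sigma^J$ and $w\in\Sigma^{J'}$,
$$f_j(xvw)=\sum_{p,q}(\pi M_x)_p\,M_v(p,q)\,(M_wF)_q .$$
Projecting each factor gives a similar expression for $g$, with at most $n^2$ functions of $v$ from $\mathcal D_J^0$ and at most $n$ functions of $w$ from $\mathcal D_{J'}^0$. Their spans are candidates in step 4, so both minima there are at most $\|\hat g-g\|\le\theta$. Consequently $\|\Pi_{\mathcal U}^\perp g\|$ and $\|\Pi_{\mathcal W}^\perp g\|$ are at most $2\theta$. With (7), this yields
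$$\max\big(\|\Pi^\perp_{\mathcal U}X_IF\|,\ \|\Pi^\perp_{\mathcal W}X_IF\|\big)\le(4n+3)\theta\le\lambda .$$

Let $P$ be $\Pi^\perp_{\mathcal U}$ acting on the row index $(a,v)$, and let $P'$ be $\Pi^\perp_{\mathcal W}$ acting on the column index $w$. The Frobenius norm bounds the spectral norm, so genericity gives $\|PG_qP'\|\le K\lambda$ for all $q$. There are $n$ such matrices, each of rank at most $n$. Summing their squared Frobenius norms gives
$$\|\Pi^\perp_{\mathcal U}\Pi^\perp_{\mathcal W}X_I\|\le nK\lambda=7n^2K\theta .$$
The definition of $\mathcal D_I^0$ implies $\Pi^\perp_{\mathcal D_I^0}=\Pi^\perp_{\mathcal E}+\Pi_{\mathcal E}\Pi^\perp_{\mathcal U}\Pi^\perp_{\mathcal W}$. Together with (5), this shows
$$\|\Pi^\perp_{\mathcal D_I^0}X_I\|\le8n^2K\theta.\tag{8}$$
Since $\theta_d=\Lambda^2\theta$, claim (a) follows.

*The rate.* By (3) and (8),
$$\|\Pi^\perp_{\mathcal D_I^0}L_I\|\le9n^2K/\Lambda^2\le1/\Lambda .$$
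This is (b) for $r=0$. For $r\ge1$, Lemma 2 gives $\|\Pi^\perp_{\mathcal D_I^r}(L_JL_{J'})\|\le(|I|/\Lambda)^{r+1}$. The same bound holds for $L_I=L_JL_{J'}V$, because $\|V\|\le1$. ∎

Inequality (6) is the reason errors do not compound from left to right. Earlier intervals may have been pruned coarsely, but the prefix is still available at the finest accuracy $\theta_H$. The polynomial loss in (8) is therefore paid only once per level of the tree.

*Proof of Theorem 1.* At the root the hypothesis of Lemma 4 holds with $i=0$, and $X_IF=f_k$. For generic $F$, claim (a) gives
$$\|\hat f-f_k\|\le\sqrt n\,\theta_0+\theta_H\le\varepsilon .$$

It remains to bound the cost. By step 5, every $\mathcal D_I^0$ has dimension at most $D=s(2n^2)^H$. At a node of height $h$ we claim that
$$\dim\mathcal D_I^r\le D(2D)^{rh}.$$
This is clear when $r=0$ or $h=0$. Otherwise induction bounds the dimension by $(r+1)D^2(2D)^{r(h-1)}$, and $(r+1)D\le(2D)^r$.

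Each prefix filtration is a product of at most $H$ filtrations returned by Learn. Hence
$$\dim\mathcal P^m\le2^{m+H}D^H(2D)^{mH}=(ns)^{O(H^3)}.$$
Also $1/\theta_H=(Nk)^{O(H)}$. By (4), a tolerance of $N^{-O(H^3)}$ suffices.

We store a filtration as an orthonormal basis in which each function has a degree, with term $r$ spanned by the functions of degree at most $r$. The operation $*$ forms all products of total degree at most $m$. Step 5 then makes an orthogonal change of basis among the products of degree 0, and raises to 1 the degree of those outside $\mathcal D_I^0$. All these operations, and the evaluation of all basis functions on a string, take time polynomial in $k$ and the dimensions above. ∎

### 4.2 Strings of a Single Length

We return to the setting of [2], where all strings have the same length $t$. The final state is now replaced by one noisy bit.

**Theorem 2.** *There are a constant $C$ and a randomized algorithm with the following property. Let $A$ be any $n$-state DFA with synchronization time at most $T$ and $\rho$-smooth noise. Put $N=nsT/(\rho\varepsilon\delta)$, and let $t\ge CT\log^4N$. Given these parameters, the algorithm makes statistical queries only at length $t$, with running time and inverse tolerance $2^{O(\log^4N)}$. With probability at least $1-\delta$ over the noise rates and its own coins, the following hold.*

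*(a) It outputs a classifier that agrees with the noiseless label of $A$ on all but an $\varepsilon$ fraction of $\Sigma^t$.*

*(b) If $\phi(q)\ge\varepsilon$ for every recurrent state $q$, it also outputs the recurrent part of $A$, with its accepting states, up to isomorphism.*

*Proof.* Put
$$\kappa=\frac{\rho\delta}{4n^2},\qquad n_0=\Big\lceil\frac s\varepsilon\ln\frac{4ns}\delta\Big\rceil,\qquad\beta=\frac\delta{16n_0},\qquad k=T\lceil\log(1/\beta)\rceil .$$
Apply Theorem 1 to the automaton with initial distribution $\phi$, with accuracy $\kappa\sqrt\beta/5$ and failure probability $\delta/4$. Its running time and inverse tolerance $1/\tau$ are $2^{O(\log^4N)}$.

To answer a query at length $j\le k$, apply it to the last $j$ symbols and the label of an example of length $t$. By (1), this changes its expectation by at most $2\cdot2^{-\lfloor(t-k)/T\rfloor}$. For large $C$ this is at most $\tau/2$, so tolerance $\tau/2$ gives a valid answer.

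If $y\in\Sigma^k$ is a reset word leading to $q_y$, then $f_k(y)=F(q_y)$. Call $y$ *good* if it is a reset word and $|\hat f(y)-F(q_y)|\le\kappa/5$. By (1) and Markov's inequality, the fraction of strings that are not good is at most $2\beta\le\varepsilon$.

For (a), accept a string if $\hat f$ exceeds $1/2$ on its last $k$ symbols. This is correct whenever that suffix is good, since $|F(q)-1/2|\ge1/6>\kappa/5$.

For (b), generate $n_0$ uniform strings of length $k+1$. Evaluate $\hat f$ on the first $k$ and the last $k$ symbols of each. For the analysis, start each string at an independent state drawn from $\phi$. Each of the following events fails with probability at most $\delta/4$.

- The values $F(q)$ are pairwise at least $\kappa$ apart. The failure probability is at most $\binom n2\,2\kappa/\rho$.
- All $2n_0$ windows are good. The failure probability is at most $4n_0\beta$.
- Every pair $(q,\sigma)$ with $q$ recurrent occurs as the state after $k$ symbols and the final symbol. The failure probability is at most $ns\,e^{-n_0\varepsilon/s}$.

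On these events, two computed values belong to the same state exactly when they differ by less than $\kappa/2$. Grouping the values therefore identifies the recurrent states. Each string supplies one transition, and every transition is supplied. A state accepts exactly when its values exceed $1/2$. ∎

The synchronization hypothesis holds with polynomial $T$ for almost all DFAs over a fixed alphabet. Martinsson [15, Theorem 1.3] proved that, with probability $1-o(1)$, every pair of states in a random binary DFA is merged by a word of length at most $3\log n$. Apply this to two symbols of $\Sigma$. A uniform block of that length merges any given pair with probability at least $s^{-3\log n}$, and a union bound over pairs gives $T=n^{O(\log s)}$.

### 4.3 Equal Noise Rates

The next theorem embeds the parity lower bound of Kearns [12] in automata that satisfy all the structural hypotheses of Theorem 2.

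**Theorem 3.** *For every $\ell\ge2$ there are $2^{\ell-1}$ pairwise non-isomorphic, strongly connected binary DFAs with $O(\ell)$ states, synchronization time $O(\ell)$, and all stationary probabilities $\Omega(1/\ell)$, with the following property. Give all states one noise rate $\nu\in[0,1/3]$. Against a suitable oracle, any algorithm making $R$ queries of tolerance $\tau$, at any lengths, identifies a uniformly chosen member with probability at most $(R\tau^{-2}+1)/2^{\ell-1}$.*

*Proof.* Let $a\in\{0,1\}^\ell$ with $a_1=1$, and put $c=\lceil\log8\ell\rceil$. The automaton has waiting states $w_0,\dots,w_{c-1}$, a state $(0,0)$, and states $(i,b)$ for $1\le i\le\ell$ and $b\in\{0,1\}$. It starts at $w_0$, and only $(\ell,1)$ accepts. The transitions are as follows.

- From $w_j$, symbol 0 leads to $w_0$ and symbol 1 leads to $w_{j+1}$, where $w_c$ means $(0,0)$.
- From $(i,b)$ with $i<\ell$, symbol $\sigma$ leads to $(i+1,\,b\oplus a_{i+1}\sigma)$.
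- From $(\ell,b)$, both symbols lead to $w_0$.

A string of length $\ell+2$ that begins and ends with 0 and avoids $1^c$ sends every state to $w_0$. Such strings have probability at least $\frac14(1-\ell2^{-c})>\frac15$, so the synchronization time is at most $4(\ell+2)$. A tour from $w_0$ through all the levels and back has expected length $2^{c+1}+\ell-1\le33\ell$. It visits each state with probability at least $1/2$, so $\phi(q)\ge1/(66\ell)$ for all $q$. The state $w_0$ is the only one with a loop, and different vectors $a$ give different languages. Hence the automata are non-isomorphic.

For $t<\ell$ the examples do not depend on $a$. For $t\ge\ell$, let $z$ be the last $\ell$ symbols, and let $E$ be the event that the preceding symbols lead to $(0,0)$. This event does not depend on $a$, and
$$f_t=\nu+(1-2\nu)\,\mathbf 1_E\,\frac{1-(-1)^{a\cdot z}}2 .$$
So every query has expectation $c_0+\mathbb E[h(z)(-1)^{a\cdot z}]$, where $|h|\le1$ and neither $c_0$ nor $h$ depends on $a$. By Parseval's identity, $c_0$ is a valid answer for all but at most $\tau^{-2}$ vectors $a$.

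Let the oracle answer $c_0$ whenever this is valid. For fixed coins of the learner, all but at most $R\tau^{-2}$ targets then produce the same transcript. The output is correct for at most one of those targets. ∎

This family also shows why short suffixes are insufficient. The distribution $\phi$ does not depend on $a$, and $\phi(i,0)=\phi(i,1)$ for $i\ge1$. Thus for $|y|=j\le\ell$, the vector $\phi M_y$ depends only on $a_1,\dots,a_j$. The logarithmic-length statistics used in [2] leave most of $a$ undetermined, even with full state information.

## 5 Discussion

We have shown that a small random perturbation of the acceptance probabilities makes every probabilistic automaton learnable in quasi-polynomial time from uniform strings of all lengths. For a rapidly synchronizing DFA one sufficiently large length suffices. The learned acceptance probabilities then serve as names for the states, and so supply the information that [2] takes as input.

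Two questions remain. The first is whether polynomial time is possible. Our method loses a polynomial factor in accuracy at every level of the tree, so this seems to need another idea. The second is whether Theorem 2 holds for noiseless labels that are independent fair bits, as in [9,19]. Lemma 1 fails in that setting, since two labels coincide with probability $1/2$. A proof would presumably have to combine evidence from many lengths, even though the same labels are reused at all of them.

## Appendix: A Toy Example

We illustrate the pruning step with exact answers and $k=2$. Let $\Sigma=\{0,1\}^d$, and let $\chi_1,\chi_2,\chi_3$ be distinct nonconstant parities on $\Sigma$ with values $\pm1$. On its first symbol $v$, the automaton stores the signs $\chi_1(v)$ and $\chi_2(v)$. On its second symbol $w$, it multiplies both by $\chi_3(w)$. The indicators of the four final states span the same space as
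$$1\otimes1,\qquad\chi_1\chi_2\otimes1,\qquad\chi_1\otimes\chi_3,\qquad\chi_2\otimes\chi_3 .$$
The learner sees one combination of them,
$$f_2=(\alpha_0+\alpha_3\chi_1\chi_2)\otimes1+(\alpha_1\chi_1+\alpha_2\chi_2)\otimes\chi_3 .$$
For smooth $F$, both summands are nonzero almost surely. The left factors of $f_2$ span only two of the four relevant functions of $v$. The right factors span $\{1,\chi_3\}$, however, so $\mathcal D_J^0\otimes\mathcal W$ contains all four state indicators. Step 5 thus reduces the dimension from $s^2$ to $O(s)$ and keeps every indicator. If instead $\alpha_1=\alpha_2=0$, then $f_2$ carries no information about $\chi_3$. Lemma 1 excludes such degeneracies quantitatively.
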